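\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}

\title{Order-Optimal Coded Shuffling Needs Superpolynomially Many Subfiles at Computation Loads $\omega(1)\le r\le K^{1-\delta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded MapReduce on $K$ servers. Subfiles are stored uncoded according to a binary computing matrix, and each of the independent intermediate values must reach the one server that reduces it. At computation load $r\le K/4$ the optimal communication load has order $1/r$. We ask whether polynomially many subfiles suffice to come within a constant factor of this optimum. We prove that they do not whenever $r\to\infty$ and $r\le K^{1-\delta}$ for a fixed $\delta>0$. More precisely, for all constants $a,c$ and all sufficiently large $r\le K/4$, a computing matrix with at most $(K/r)^a$ distinct columns has communication load at least $c/r$. The shuffle may be nonlinear, may split intermediate values into chunks, and may be carried out by a master that knows all the data. The threshold on $r$ given by our proof is very large. When the storage sets form a Steiner system or are drawn at random, we obtain explicit bounds, which for $r=\sqrt K$ require $K^{\Omega(\log K)}$ subfiles. The general bound extends to full stragglers and to coded caching with uncoded placement.
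\end{abstract}

\section{Introduction}

In MapReduce \cite{mapreduce}, servers compute intermediate values (IVAs) from the subfiles they store, exchange these values in a shuffle phase, and combine them into outputs. Li \emph{et al.} \cite{LMYA} showed that redundancy in the map phase makes the shuffle cheaper. If each subfile is mapped at $r$ of the $K$ servers, the optimal communication load is $L^*(r)=\frac1r(1-\frac rK)$. Their scheme uses $\binom Kr$ subfiles. The number of subfiles, called the \emph{file complexity}, is a main obstacle to using it. Resolvable designs lower this number to $(K/r)^{r-1}$ with nearly the same load \cite{KR}, but the exponent still grows with $r$.

Agrawal and Krishnan \cite{AK} (see also \cite{ASKVK}) describe the map phase by a binary matrix and obtain a shuffle from a cover of this matrix by identity submatrices. They accept a constant factor in the load in return for simplicity. With $\binom Kr$ subfiles their load is below $2L^*(r)$, while their matrices from designs have few subfiles and a larger load. They close by asking for schemes that do well on both counts. This leads to the question studied here: \emph{can polynomial file complexity be combined with a load within a constant factor of $L^*(r)$?} We call such a load \emph{order-optimal}.

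The closest converse results come from coded caching \cite{MN}, where identity submatrix covers appear as placement delivery arrays \cite{PDA}. Shanmugam \emph{et al.} \cite{SJTLD} bound the file size for random placements with clique cover delivery. Shangguan, Zhang and Ge \cite{SZG} rule out arrays with constant rate and linear file size at a constant cache fraction. Further bounds treat symmetric schemes with exactly optimal rate \cite{DSX} and one-shot delivery \cite{CHWW}. Each of these restricts the class of schemes. The converses in \cite{LMYA,WTP,CKSM} allow general codes, but they rest on ordering the receivers, as in the acyclic subgraph bound of index coding \cite{BBJK}. That bound cannot answer our question (Remark~\ref{rem:order}). On the constructive side, linear file size is known to be compatible with large coding gains \cite{STD,WPCWC}.

We answer the question in the negative for $r\to\infty$ and $r\le K^{1-\delta}$. To our knowledge, this is the first superpolynomial lower bound on file complexity that holds at once for every uncoded placement, every shuffle code and every constant factor.

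The results are arranged as follows. Section~\ref{sec:model} fixes the model, in which independent IVAs must be recovered by their reducers. Section~\ref{sec:matrices} attaches a polymatroid to any shuffle. We analyse it by sampling servers at random in Sections~\ref{sec:sampling} and~\ref{sec:levels}. Section~\ref{sec:main} proves the main result: if $r_0(a,c)\le r\le K/4$, then at most $(K/r)^a$ distinct columns force a load of at least $c/r$. The threshold $r_0$ is enormous, so this result is asymptotic. Section~\ref{sec:designs} gives an explicit logarithmic loss for packings, for random matrices, and for balanced matrices with few columns. Section~\ref{sec:ext} treats full stragglers and coded caching.

\textit{Notations and Terminologies:} We write $[l:m]=\{l,\dots,m\}$ and abbreviate $W\cup\{k\}$ to $W\cup k$. A \emph{polymatroid} on a finite set is a nondecreasing submodular function $\rho$ on its subsets with $\rho(\emptyset)=0$. The quantity $\rho(A\mid B)=\rho(A\cup B)-\rho(B)$ is nondecreasing in $A$, is nonincreasing in $B$, and obeys the chain rule. Consequently, if $H_i\subseteq B\cup G_1\cup\dots\cup G_{i-1}$ for each $i$, then
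\begin{equation}\label{eq:chain}
\rho\Big(\bigcup_i G_i\,\Big|\,B\Big)\le\sum_i\rho(G_i\mid H_i).
\end{equation}

\section{System Model}\label{sec:model}

We follow \cite{LMYA,AK}. There is a set $\cK$ of $K$ servers, a set $\cN$ of $N$ subfiles, and $Q$ output functions. Each function is reduced at one server, and each server reduces $\beta=Q/K$ functions. Every pair of a function and a subfile has an IVA of $T$ bits. As in the converse of \cite{LMYA}, the IVAs are independent and uniformly distributed. Let $V_{k,f}$ be the block of $\beta T$ bits formed by the IVAs of subfile $f$ for the functions of server $k$.

\subsection{Map Phase}
A \emph{computing matrix} is a binary matrix $C$ with rows $\cK$ and columns $\cN$. Subfile $f$ is mapped by the servers in its \emph{storage set}
\[
Z_f=\{k:C(k,f)=0\}.
\]
These servers learn $V_{j,f}$ for all $j\in\cK$. The \emph{computation load} is $\frac1N\sum_f|Z_f|$. Unlike \cite{AK}, we allow storage sets of different sizes. Columns may be repeated, which models subfiles of unequal sizes.

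\subsection{Shuffle Phase}
All servers receive a binary string $X$, which may be any function of all the IVAs. The \emph{communication load} $L$ is the length of $X$ divided by $QNT$. Taking $X$ to be the full transcript shows that every exchange of broadcasts among the servers is covered, with any chunking and any number of rounds.

\subsection{Reduce Phase}
Server $k$ must recover $V_{k,f}$ for all $f\in\cN$ from $X$ and the IVAs it has mapped.

\section{Binary Matrices and Bounds on the Communication Load}\label{sec:matrices}

Each $1$ in a computing matrix is a block that must be delivered. The following definition records all that we shall use about its delivery. Polymatroid relaxations of index coding are developed in \cite{BKL}.

\begin{definition}[Demand System]
A \emph{demand system of width $w$} consists of a finite set $\cE$ of demands and a polymatroid $\rho$ on $\cE$. Each $x\in\cE$ has a receiver $k_x\in\cK$ and a storage set $Z_x\subseteq\cK\setminus\{k_x\}$. Its \emph{support} $Y_x=Z_x\cup k_x$ has size at most $w$. Writing
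\[
A_k=\{x\in\cE:k\notin Y_x\},
\]
we require that, for all $k\in\cK$ and $D\subseteq\cE$,
\begin{equation}\label{eq:decode}
\rho(D\mid A_k)\ge|\{x\in D:k_x=k\}|.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:system}
Suppose that $C$ has a shuffle of load $L$. Let $\cE$ consist of the entries $(k,f)$ with $C(k,f)=1$ and $f$ in a given set of columns, each having at most $w-1$ zeros. Give $(k,f)$ the receiver $k$ and the storage set $Z_f$. Then $\cE$ carries a demand system of width $w$ with $\rho(\cE)\le LNK$.
\end{lemma}
\begin{IEEEproof}
For $A\subseteq\cE$, let $\bar A$ be its complement in $\cK\times\cN$, and put
\[
\rho(A)=\frac{H(X\mid V_{\bar A})}{\beta T}
=\frac{H(X,V_{\bar A})}{\beta T}-|\bar A|.
\]
The first expression shows that $\rho(\emptyset)=0$, that $\rho$ is nondecreasing, and that $\rho(\cE)\le H(X)/(\beta T)\le LNK$. The second shows that $\rho$ is submodular.

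Let $R=\{x\in D:k_x=k\}$. Then
\[
\rho(D\mid A_k)\ge\rho(R\mid A_k)
=\frac{I(X;V_R\mid V_{\overline{A_k\cup R}})}{\beta T}.
\]
No block mapped by server $k$ is indexed by $A_k\cup R$. So $X$ and the conditioning blocks determine $V_R$, and the right side equals $|R|$.
\end{IEEEproof}

\begin{example}
Suppose that $C$ has a non-overlapping identity submatrix cover, and that $X$ lists the XOR of the blocks of each submatrix. Then $\rho(A)$ counts the submatrices that contain an entry of $A$. A submatrix with row $k$ contains no entry of $A_k$, which explains \eqref{eq:decode} in this case.
\end{example}

\subsection{Sampling the servers}\label{sec:sampling}

Fix a demand system of width $w$. Our aim is to find sets $D_k$ that contain many demands with receiver $k$, while $\sum_k\rho(D_k\mid A_k)$ is much smaller than $w\rho(\cE)$. By \eqref{eq:decode}, this forces $\rho(\cE)$ to be large.

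Give the servers independent exponential clocks of mean $w$. Let $S(t)$ be the set of servers whose clocks have rung by time $t$. Thus
\[
\Pr[k\in S(t)]=1-e^{-t/w}\le t/w.
\]
The \emph{trace} of a demand $x$ at time $t$ is $Y_x\cap S(t)$. Let $\cE_J(t)$ be the set of demands with trace $J$. Let $\cE_{<J}(t)$ be the set of demands whose trace is a proper subset of $J$. Put
\[
\Delta_J(t)=\rho\big(\cE_J(t)\mid\cE_{<J}(t)\big).
\]
The next lemma says that separating the demands by trace costs a factor that depends only on $t$. Its proof uses the chain rule argument behind fractional packing inequalities for entropy \cite{MT}.

\begin{lemma}\label{lem:trace}
For every $t\ge0$, we have $\E\sum_J\Delta_J(t)\le e^t\rho(\cE)$.
\end{lemma}
\begin{IEEEproof}
Fix a linear order on $\cE$. For $U\subseteq\cK$, let $A_U$ be the set of demands whose supports avoid $U$. For $x\in A_U$ put
\[
\delta_U(x)=\rho\big(\{x\}\mid\{y\in A_U:y<x\}\big).
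\]
These numbers are nonnegative and sum to $\rho(A_U)\le\rho(\cE)$.

Only sets $J\subseteq S(t)$ contribute to the sum in the lemma. For such a set let $U=S(t)\setminus J$. Then $\cE_J(t)=\{x\in A_U:J\subseteq Y_x\}$ and $\cE_{<J}(t)=A_U\setminus\cE_J(t)$. By \eqref{eq:chain},
\[
\Delta_J(t)\le\sum_{x\in A_U:\,J\subseteq Y_x}\delta_U(x).
\]
Let $\theta=e^{t/w}-1$. For disjoint $U$ and $J$ we have $\Pr[S(t)=U\cup J]=\theta^{|J|}\Pr[S(t)=U]$. Hence the expectation in the lemma is at most
\[
\sum_U\Pr[S(t)=U]\sum_{x\in A_U}\delta_U(x)\sum_{J\subseteq Y_x}\theta^{|J|}.
\]
The innermost sum is $(1+\theta)^{|Y_x|}\le e^t$.
\end{IEEEproof}

We also need a time at which one more sampled server changes little. This follows from a form of Russo's differentiation formula \cite{Russo}.

\begin{lemma}\label{lem:slow}
Let $u\ge0$ and $h>0$. Let $\Psi$ be a bounded, nonnegative, nonincreasing function on the subsets of $\cK$, which may depend on the history of the sample up to time $u$. Then there is a deterministic time $v\in[u,u+h]$ such that
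\[
\E\sum_{k\in\cK}\big[\Psi(S(v))-\Psi(S(v)\cup k)\big]
\le\frac wh\,\E\,\Psi(S(u)).
\]
\end{lemma}
\begin{IEEEproof}
Given the history up to time $u$, the remaining servers enter the sample independently at rate $1/w$. So for $v>u$ the left side equals $-wg'(v)$, where $g(v)=\E\,\Psi(S(v))$. By the mean value theorem, some $v$ has $-g'(v)=(g(u)-g(u+h))/h\le g(u)/h$.
\end{IEEEproof}

\subsection{Treating the traces one level at a time}\label{sec:levels}

When there are few columns, a short list of servers can narrow down the possible storage sets sharply only a few times. We count these occasions with a level function.

\begin{definition}[Level Function]
A \emph{level function} is a nondecreasing map $\lambda$ from the subsets of $\cK$ to the nonnegative integers. For $W\subseteq\cK$ put
\[
F(W)=\{k\in\cK:\lambda(W\cup k)>\lambda(W)\}.
\]
Server $k$ is \emph{far} from $W$ if $k\in F(W')$ for every $W'\subseteq W$.
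\end{definition}

Since $\lambda$ is nondecreasing,
\begin{equation}\label{eq:free}
W'\subseteq W,\ \lambda(W')=\lambda(W)\ \Longrightarrow\ F(W')\subseteq F(W).
\end{equation}

\begin{example}
Let the servers be the points of a projective plane and the storage sets its lines. Let $\lambda(W)\in\{0,1,2,3\}$ be the rank of $W$. A server outside a line is far from every subset of that line.
\end{example}

Fix an integer $b\ge0$ and a real $\epsilon>0$. Set $t_0=0$. For $d\in[0:b]$ define successively
\begin{align*}
s_d&=\lfloor4(b+1)t_d\rfloor,\\
\varphi_d(u)&=u+(b+1)(s_d+1)e^u/\epsilon,
\end{align*}
and let $t_{d+1}$ be the result of applying $\varphi_d$ to $t_d$ exactly $s_d+1$ times. These numbers depend only on $b$ and $\epsilon$.

Call a set $W$ \emph{$d$-small} if $|W\cap S(t_i)|\le s_i$ for all $0\le i<d$. Given a level function, for $k\in\cK$ and $d\in[0:b+1]$ let $D_{k,d}$ be the set of demands whose trace $W$ at time $t_d$ satisfies all of the following:
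\begin{itemize}
\item $\lambda(W)<d$;
\item $W$ is $d$-small;
\item $k$ is far from $W$.
\end{itemize}
Each of these properties passes to subsets of $W$. Note that $D_{k,0}=\emptyset$. The following lemma is the main step of the paper.

\begin{lemma}\label{lem:levels}
For every demand system of width $w$ and every level function,
\[
\E\sum_{k\in\cK}\rho(D_{k,b+1}\mid A_k)\le\epsilon w\rho(\cE).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:chain}, it suffices to prove for each $d\in[0:b]$ that
\begin{equation}\label{eq:round}
\E\sum_k\rho(D_{k,d+1}\mid A_k\cup D_{k,d})\le\frac{\epsilon w\rho(\cE)}{b+1}.
\end{equation}
Fix $d$. Write $W_x=Y_x\cap S(t_d)$ for the trace of $x$ at time $t_d$. An \emph{anchor} is a $(d+1)$-small set $W\subseteq S(t_d)$ with $\lambda(W)=d$. Every anchor has at most $s_d$ elements.

\emph{Step 1: choosing a time for each anchor size.}
Put $u_{-1}=t_d$. For $i=0,\dots,s_d$ we shall choose a deterministic time $u_i\in[u_{i-1},\varphi_d(u_{i-1})]$. As $\varphi_d$ is increasing, all these times lie in $[t_d,t_{d+1}]$.

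Suppose that $u=u_{i-1}$ has been chosen. For an anchor $W$ of size $i$ and a set $U\subseteq\cK$, define
\begin{align*}
G_W(U)&=\{x:W_x=W,\ Y_x\cap U\cap F(W)=\emptyset\},\\
H_W&=\{x:W_x\subsetneq W,\ Y_x\cap S(u)\cap F(W)=\emptyset\}.
\end{align*}
Summing over the anchors of size $i$, let
\[
\Psi(U)=\sum_W\rho(G_W(U)\mid H_W).
\]
This function is nonincreasing in $U$ and is determined by the history up to time $u$.

We first bound $\Psi(S(u))$. The set $G_W(S(u))$ is the union of the classes $\cE_J(u)$ over $J$ in
\[
\cJ_W=\{J\subseteq S(u):J\cap S(t_d)=W,\ J\cap F(W)=\emptyset\}.
\]
If $J'$ is a proper subset of a member of $\cJ_W$, then either $J'\in\cJ_W$ or $\cE_{J'}(u)\subseteq H_W$. Listing $\cJ_W$ by increasing size and applying \eqref{eq:chain} gives
\[
\rho(G_W(S(u))\mid H_W)\le\sum_{J\in\cJ_W}\Delta_J(u).
\]
Different anchors have disjoint families $\cJ_W$. So Lemma~\ref{lem:trace} yields $\E\,\Psi(S(u))\le e^u\rho(\cE)$.

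Let $u_i$ be the time given by Lemma~\ref{lem:slow} with $h=\varphi_d(u)-u$, and write $G_W=G_W(S(u_i))$. Adding $k$ to $S(u_i)$ leaves $G_W$ unchanged if $k\notin F(W)$. If $k\in F(W)$, it replaces $G_W$ by $G_W\cap A_k$, and the corresponding term of $\Psi$ decreases by
\[
\rho\big(G_W\mid H_W\cup(G_W\cap A_k)\big)\ge\rho(G_W\mid H_W\cup A_k).
\]
By Lemma~\ref{lem:slow}, the expected sum of these decreases is at most $\epsilon w\rho(\cE)/((b+1)(s_d+1))$. Adding over the $s_d+1$ sizes, we obtain
\begin{equation}\label{eq:cost}
\E\sum_W\sum_{k\in F(W)}\rho(G_W\mid H_W\cup A_k)\le\frac{\epsilon w\rho(\cE)}{b+1},
\end{equation}
where $W$ now runs over all anchors.

\emph{Step 2: covering $D_{k,d+1}$.}
Fix a server $k$, and let $\cW_k$ be the family of anchors from which $k$ is far. We claim that, for $W\in\cW_k$,
\begin{equation}\label{eq:lower}
H_W\subseteq D_{k,d}\cup\bigcup_{W'\in\cW_k,\ W'\subsetneq W}G_{W'}.
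\end{equation}
Take $x\in H_W$ and let $W'=W_x\subsetneq W$. Then $W'$ is $(d+1)$-small and $k$ is far from it. If $\lambda(W')<d$, then $x\in D_{k,d}$. Otherwise $\lambda(W')=d$, so $W'\in\cW_k$. In that case $F(W')\subseteq F(W)$ by \eqref{eq:free}, and $u_{|W'|}\le u_{|W|-1}$. Hence $Y_x$ avoids $S(u_{|W'|})\cap F(W')$, which means that $x\in G_{W'}$. This proves \eqref{eq:lower}.

We also claim that
\begin{equation}\label{eq:cover}
D_{k,d+1}\subseteq D_{k,d}\cup\bigcup_{W\in\cW_k}G_W.
\end{equation}
Take $x\in D_{k,d+1}$. Let $W^+$ be its trace at time $t_{d+1}$, and let $W=W_x\subseteq W^+$. If $\lambda(W)<d$, then $x\in D_{k,d}$. Otherwise $\lambda(W)=\lambda(W^+)=d$ and $W\in\cW_k$. No element of $W^+$ can then lie in $F(W)$. Since $u_{|W|}\le t_{d+1}$, we get $x\in G_W$. This proves \eqref{eq:cover}.

List $\cW_k$ by increasing size. By \eqref{eq:chain}, \eqref{eq:lower} and \eqref{eq:cover},
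\[
\rho(D_{k,d+1}\mid A_k\cup D_{k,d})\le\sum_{W\in\cW_k}\rho(G_W\mid H_W\cup A_k).
\]
Every $W\in\cW_k$ has $k\in F(W)$. Summing over $k$ and using \eqref{eq:cost} gives \eqref{eq:round}.
\end{IEEEproof}

\subsection{The file complexity of order-optimal schemes}\label{sec:main}

We now build a level function from the storage sets. The next lemma is phrased with weights so that it also applies to caching.

\begin{lemma}\label{lem:weights}
For all $a,\epsilon>0$ there is an $r_0\ge1$ with the following property. Let $r_0\le r\le K/4$. Let $\cZ$ be a nonempty family of at most $(K/r)^a$ subsets of $\cK$, each of size at most $2r$. Then there are weights $p(k,Z)\ge0$, vanishing for $k\in Z$, such that
\begin{equation}\label{eq:mass}
\sum_{k\in\cK}p(k,Z)\ge K/2\qquad\text{for every }Z\in\cZ,
\end{equation}
and such that every demand system with storage sets in $\cZ$ satisfies
\begin{equation}\label{eq:weighted}
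\sum_{x\in\cE}p(k_x,Z_x)\le3\epsilon r\rho(\cE).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $b=\lceil2a\rceil$, and let $t=t_{b+1}$ be the last time defined in Section~\ref{sec:levels}. Put
\[
m=400e^{2t},\qquad r_0=\max\{m,\ m^a/\epsilon\}.
\]
The demand systems in question have width $w=3r$.

\emph{Case 1: $K/r<m$.} Here $|\cZ|\le m^a\le\epsilon r$. Let $p(k,Z)=1$ for $k\notin Z$. Then \eqref{eq:mass} holds because $2r\le K/2$. Fix $Z\in\cZ$, and for $k\notin Z$ let $R_k$ be the set of demands with storage set $Z$ and receiver $k$. For $j\ne k$ we have $R_j\subseteq A_k$. The chain rule and \eqref{eq:decode} give
\[
\rho(\cE)\ge\sum_{k\notin Z}\rho(R_k\mid A_k)\ge\sum_{k\notin Z}|R_k|.
\]
Summing over $Z$ gives $|\cE|\le|\cZ|\rho(\cE)$, which implies \eqref{eq:weighted}.

\emph{Case 2: $K/r\ge m$.} Let $\Lambda=\sqrt{K/r}$, so that $\Lambda\ge20e^t$. Let $\deg(W)$ be the number of members of $\cZ$ containing $W$. Define
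\[
\lambda(W)=
\begin{cases}
\big\lfloor\log_\Lambda\big(|\cZ|/\deg(W)\big)\big\rfloor,&\deg(W)>0,\\
b+1,&\deg(W)=0.
\end{cases}
\]
As $|\cZ|\le\Lambda^{2a}$, every set of positive degree has level at most $b$. Thus $\lambda$ is a level function.

Let $p(k,Z)$ be the probability that $k\notin Z\cup S(t)$, that $Z\cap S(t)$ is $(b+1)$-small, and that $k$ is far from $Z\cap S(t)$. On this event, a demand with receiver $k$ and storage set $Z$ has trace $Z\cap S(t)$ and belongs to $D_{k,b+1}$. So \eqref{eq:decode} and Lemma~\ref{lem:levels} give \eqref{eq:weighted}.

It remains to check \eqref{eq:mass}. Fix $Z\in\cZ$. We have $\E|Z\cap S(t_d)|\le t_d$. By Markov's inequality, $Z\cap S(t)$ fails to be $(b+1)$-small with probability at most
\[
\sum_{d=0}^b\frac{t_d}{s_d+1}\le\frac14.
\]

Now let $W\subseteq Z$. If $k\notin F(W)$, then $W\cup k$ and $W$ have the same level, so $\deg(W\cup k)>\deg(W)/\Lambda$. On the other hand,
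\[
\sum_{k\in\cK}\deg(W\cup k)\le2r\deg(W).
\]
Hence at most $2r\Lambda=2K/\Lambda$ servers lie outside $F(W)$. The expected number of subsets of $Z\cap S(t)$ is at most $(1+t/w)^{|Z|}\le e^t$. So the expected number of servers that are not far from $Z\cap S(t)$ is at most $2Ke^t/\Lambda$.

Finally, $|Z|\le2K/\Lambda^2$ and $\E|S(t)|\le Kt/(3r)$. Altogether,
\[
1-\frac1K\sum_kp(k,Z)\le\frac14+\frac{2e^t}{\Lambda}+\frac2{\Lambda^2}+\frac t{3r}<\frac12,
\]
which proves \eqref{eq:mass}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For all $a,c>0$ there is an $r_0=r_0(a,c)$ such that the following holds whenever $r_0\le r\le K/4$. If a computing matrix on $K$ servers has computation load at most $r$ and at most $(K/r)^a$ distinct columns, then every shuffle for it has communication load
\[
L\ge c/r.
\]
\end{theorem}
\begin{IEEEproof}
At least $N/2$ columns have at most $2r$ zeros. Let $\cZ$ be the family of their storage sets, and form the demand system of Lemma~\ref{lem:system} on these columns. Apply Lemma~\ref{lem:weights} with $\epsilon=1/(12c)$. Each chosen column contributes at least $K/2$ to the left side of \eqref{eq:weighted}. Therefore $NK/4\le3\epsilon rLNK$, that is, $L\ge c/r$.
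\end{IEEEproof}

\begin{corollary}\label{cor:poly}
Fix $\delta>0$. Every sequence of schemes with $r\to\infty$, $r\le K^{1-\delta}$ and $L=O(1/r)$ has file complexity $N=K^{\omega(1)}$.
\end{corollary}
\begin{IEEEproof}
Suppose that $L\le c/r$ and $N\le K^a$ along a subsequence. Then $N\le(K/r)^{a/\delta}$, and eventually $r_0(a/\delta,c+1)\le r\le K/4$. This contradicts Theorem~\ref{thm:main}.
\end{IEEEproof}

The condition $r\to\infty$ is necessary, since $\binom Kr$ is polynomial in $K$ for bounded $r$.

\begin{remark}\label{rem:order}
The usual converse orders the servers as $k_1,\dots,k_K$ and gives
\[
LNK\ge\sum_f\big|\{i:Z_f\cap\{k_1,\dots,k_i\}=\emptyset\}\big|.
\]
Take $N=K^4$ independent uniform $r$-subsets as storage sets. Each summand lies in $[0,K]$ and has mean $(K-r)/(r+1)$. By Hoeffding's inequality, the sum exceeds $2NK/r$ with probability at most $e^{-2K^2}$. With high probability, then, none of the $K!$ orders proves more than $L\ge2/r$. So Corollary~\ref{cor:poly} is out of reach of this bound.
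\end{remark}

\begin{remark}
Exact decoding is used only in \eqref{eq:decode}. Suppose that the matrix is fixed and the error probability vanishes as $T\to\infty$. Then Fano's inequality gives \eqref{eq:decode} up to an additive $o(1)$, and our bounds hold for the limiting load.
\end{remark}

\subsection{Explicit bounds for designs and random matrices}\label{sec:designs}

If storage sets overlap little, one sampling time is enough and the bound becomes explicit. In this subsection every column has exactly $r$ zeros, as in \cite{AK}.

\begin{theorem}\label{thm:designs}
Let $2\le r\le K/4$, and let all storage sets have size $r$. The following bounds hold for every shuffle.
\begin{enumerate}
\item[(a)] If any two different storage sets share fewer than $\ell$ servers, where $\ell\ge1$ is an integer, then $L\ge\dfrac{\ln r}{28\,\ell\,r}$.
\item[(b)] Let $a\ge1$, $N\le(K/r)^a$ and $K\ge r(\ln r)^2$. If the storage sets are independent uniform $r$-subsets of $\cK$, then with probability at least $1-3r/K$ all shuffles have $L\ge\dfrac{\ln r}{84\,a\,r}$.
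\item[(c)] If all servers store equally many subfiles and $N\le K^2/(2r^2\ln r)$, then $L\ge\dfrac{\ln r}{28\,r}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use Lemma~\ref{lem:system} on all columns, with $w=r+1$. Put $t=\frac12\ln r$. For an integer $\ell\ge1$, let $\Gamma(W)$ be the union of the storage sets that share at least $\ell$ servers with $W$. Define
\[
\gamma=\frac1{NK}\sum_f\E\big|\Gamma(Z_f\cap S(t))\setminus Z_f\big|.
\]
We first show that
\begin{equation}\label{eq:criterion}
\gamma\le\frac13\quad\Longrightarrow\quad L\ge\frac{\ln r}{28\,\ell\,r}.
\end{equation}

Let $B_i(U)=\{x:|Y_x\cap U|\le i\}$, and let $\Psi(U)=\sum_{i=0}^{\ell}\rho(B_i(U))$. Lemma~\ref{lem:slow}, with $u=0$ and $h=t$, gives a time $v\le t$. Write $S=S(v)$, and take all traces at time $v$.

Fix $k\notin S$. We have $B_i(S\cup k)\subseteq A_k\cup B_{i-1}(S)$. So \eqref{eq:chain} gives
\[
\rho(B_\ell(S)\mid A_k)\le\Psi(S)-\Psi(S\cup k).
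\]
Let $\cJ_k$ be the family of sets $J\subseteq S$ with $|J|>\ell$ and $k\notin\Gamma(J)$. Let $D_k$ be the union of $B_\ell(S)$ and the classes $\cE_J$ with $J\in\cJ_k$. A subset of a member of $\cJ_k$ either belongs to $\cJ_k$ or has size at most $\ell$. Applying \eqref{eq:chain} again,
\begin{align}
\rho(D_k\mid A_k)\le{}&\Psi(S)-\Psi(S\cup k)\nonumber\\
&+\sum_{J\in\cJ_k}\rho(\cE_J\mid\cE_{<J}\cup A_k).\label{eq:onestep}
\end{align}

Let $J\in\cJ_k$ and $x\in\cE_J$. Then $|Z_x\cap J|\ge\ell$, so $k\notin Z_x$. Hence $\cE_J\setminus A_k$ is exactly the set $R_{J,k}$ of demands in $\cE_J$ with receiver $k$. The term for $J$ in \eqref{eq:onestep} is therefore at most
\[
\rho\big(R_{J,k}\mid\cE_{<J}\cup(\cE_J\setminus R_{J,k})\big).
\]
For fixed $J$ the sets $R_{J,k}$ are disjoint. By the chain rule, these quantities sum over $k$ to at most $\Delta_J(v)$. Lemmas~\ref{lem:trace} and~\ref{lem:slow} now give
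\begin{align*}
\E\sum_{k\notin S}\rho(D_k\mid A_k)
&\le\Big(\frac{(\ell+1)(r+1)}t+\sqrt r\Big)\rho(\cE)\\
&\le\frac{7\ell r}{\ln r}\,LNK.
\end{align*}

If $k\notin Z_f\cup S(t)\cup\Gamma(Z_f\cap S(t))$, then $k\notin S$ and $(k,f)\in D_k$. We have $|Z_f|\le K/4$ and $\E|S(t)|\le Kt/(r+1)\le K/6$. So if $\gamma\le1/3$, the expected number of such pairs is at least $NK/4$. Together with \eqref{eq:decode}, this proves \eqref{eq:criterion}.

To bound $\gamma$, note that $\ell$ given servers all lie in $S(t)$ with probability at most $(t/r)^\ell$. Hence
\begin{equation}\label{eq:gamma}
\gamma\le\frac r{NK}\Big(\frac tr\Big)^{\ell}\sum_{f,f':\,Z_f\ne Z_{f'}}\binom{|Z_f\cap Z_{f'}|}{\ell}.
\end{equation}

In case (a), the right side of \eqref{eq:gamma} is zero.

In case (b), take $\ell=\lceil2a\rceil\le3a$. For $f\ne f'$, the binomial coefficient has mean at most $r^\ell(r/K)^\ell$. Since $t\le\sqrt{K/r}$, the mean of $\gamma$ over the random matrix is at most $(r/K)N(tr/K)^\ell\le r/K$. By Markov's inequality, $\gamma\le1/3$ with probability at least $1-3r/K$.

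In case (c), take $\ell=1$. The sum in \eqref{eq:gamma} is at most $K(Nr/K)^2$, so $\gamma\le tNr^2/K^2\le1/4$.

In each case \eqref{eq:criterion} gives the stated bound.
\end{IEEEproof}

\begin{example}
Let the storage sets be the blocks of a Steiner system $S(\ell,r,K)$ with $2\le r\le K/4$. Then $N=\binom K\ell/\binom r\ell\ge(K/r)^\ell$. By Theorem~\ref{thm:designs}(a), a load $L\le c/r$ requires
\[
N\ge(K/r)^{(\ln r)/(28c)}.
\]
For $r=\sqrt K$ and fixed $c$, this is $K^{\Omega(\log K)}$. Part (b) gives a bound of the same form for random storage sets. The design matrices of \cite{AK} use incidences to mark the servers that do \emph{not} store a subfile. Their high computation loads, $r>K/4$ in the cases of interest there, are outside our range.
\end{example}

\section{Extension to Stragglers and Coded Caching}\label{sec:ext}

In the full straggler model of \cite{YWYT,AK}, only $\kappa$ servers survive, and each of them reduces $Q/\kappa$ functions. Let $L(\kappa)$ be the load for the worst set of survivors. With $\binom Kr$ subfiles and $K-\kappa\le r-1$, the scheme of \cite{AK} attains
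\[
L(\kappa)=\frac{2(K-r)}{\kappa(r+1)}<\frac{2K}{\kappa r}.
\]
Matrices with few columns cannot stay within a constant factor of this load.

\begin{corollary}\label{cor:stragglers}
Let $r\le K/4$ and $r\kappa/K\ge r_0(a,c)$. If a computing matrix has computation load at most $r$ and at most $(K/r)^a$ distinct columns, then $L(\kappa)\ge cK/(\kappa r)$.
\end{corollary}
\begin{IEEEproof}
Let the survivors be the $\kappa$ servers that store the fewest subfiles. Their rows form a matrix of computation load at most $r'=r\kappa/K$. It has at most $(K/r)^a=(\kappa/r')^a$ distinct columns, and $r'\le\kappa/4$. Apply Theorem~\ref{thm:main} with $\kappa$ and $r'$ in place of $K$ and $r$.
\end{IEEEproof}

We next consider the shared-link caching model of \cite{MN}. There are $K$ users and a library of at least $K$ independent, uniformly distributed files of equal size. Each file is split into $P$ equal packets. Each user caches whole packets, amounting to at most a fraction $r/K$ of the library. The placement may differ from file to file. The rate $R$ is the worst-case length of the broadcast, measured in files. For integer $r$, the rate $(K-r)/(r+1)$ is achievable \cite{MN}.

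\begin{corollary}\label{cor:caching}
Let $r_0(a,c)\le r\le K/4$ and $KP\le(K/r)^a$. Then every uncoded placement and every delivery scheme have $R\ge cK/r$. In particular, if $r\to\infty$ and $r\le K^{1-\delta}$ for a fixed $\delta>0$, then $R=O(K/r)$ requires $P=K^{\omega(1)}$.
\end{corollary}
\begin{IEEEproof}
On average, a packet is cached by at most $r$ users. Choose the $K$ files that occupy the least cache space. At least $KP/2$ of their packets are cached by at most $2r$ users; call these packets \emph{light}. Apply Lemma~\ref{lem:weights} with $\epsilon=1/(12c)$ to the storage sets of the light packets.

Let the users request the chosen files according to a uniformly random bijection. Take as demands the light packets that are not cached by their requesters. The proof of Lemma~\ref{lem:system}, with the packets of the library as blocks, gives a demand system with $\rho(\cE)\le RP$. The requester of each packet is uniform on $\cK$, and the weights do not depend on the bijection. So by \eqref{eq:mass}, the left side of \eqref{eq:weighted} has mean at least $KP/4$. Hence $KP/4\le3\epsilon rRP$, that is, $R\ge cK/r$. The last assertion follows as in Corollary~\ref{cor:poly}.
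\end{IEEEproof}

\section{Conclusion}

We have shown that, with uncoded storage and independent IVAs, polynomial file complexity is incompatible with an order-optimal load when $r\to\infty$ and $r\le K^{1-\delta}$. The bound holds for every computing matrix and every shuffle, so replacing identity submatrix covers by stronger codes does not avoid it.

Two questions remain. The first is quantitative. Each level in our general argument costs a tower of exponentials, so the exponent of $K/r$ that it guarantees grows extremely slowly with $r$. Theorem~\ref{thm:designs} gives an exponent of order $\log r$ for Steiner systems and random matrices, and we do not know whether this holds for all matrices. The second concerns $r=K^{1-o(1)}$, which includes constant storage fractions. There Theorem~\ref{thm:main} does not exclude polynomial file complexity.

\end{document}
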